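# Double Auctions with Free Riders: How Many Traders Must Explore?

Claude

*Autonomous unpublished manuscript*

## Abstract

In a repeated double auction with bandit feedback, a trader learns her valuation only by trading. Existing guarantees require every trader to explore by bidding a confidence bound. We ask how many may instead free ride and bid their empirical means. With $N$ buyers, $M$ sellers and $G$ free riders, the smallest worst-case social regret that the other traders can secure in $T$ rounds is $\widetilde\Theta(\sqrt T)$ if $G\le1$, $\Theta(T^{2/3})$ if $2\le G\le\min(N,M)$, and $\Theta(T)$ otherwise. It does not matter which sides the free riders are on. We also determine the dependence on $N$, $M$ and $G$. The upper bounds come from a decentralized rule in which all exploring traders add the same alternating shift to their bids. Logarithmic regret on every market with distinct valuations is attainable exactly when $G\le\min(N,M)$. On a trading network, sublinear regret is attainable exactly when the free riders can be matched to distinct exploring neighbors.

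## 1 Introduction

Participants in online marketplaces often discover what a good is worth to them by trading it. Basu and Sankararaman [1] model this as a repeated double auction under the Average mechanism. Buyers bid upper confidence bounds (UCB), sellers bid lower confidence bounds (LCB), and the social regret is logarithmic. Traders may choose different confidence widths, provided that every width exceeds a common minimum.

This proviso asks traders to accept trades that their own data call unprofitable, and some will refuse. A seller who simply asks her empirical mean may overestimate her cost once, stop trading, and never find out. Her samples are private, so nobody can learn on her behalf. However, the other traders decide through their bids whether she trades, and may therefore be able to make her learn.

We ask how many such *free riders* a market can carry, and at what cost. The mechanism stays fixed, with no subsidies, and nobody trades at a price that her bid rejects. We design only the bids of the remaining traders, the *explorers*.

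### 1.1 Main Contributions

Let $n=N+M$ and $m=\min(N,M)$.

1. We determine the minimax social regret. For all $N,M$, every set of $G$ free riders who bid their empirical means, and all $T\ge2$, it has order
$$\min\Big\{mT,\ \ \sqrt{mnT}+\mathbf 1\{G\ge2\}\,G\,T^{2/3}+(G-m)^+\,T\Big\}.\tag{1}$$
The bounds match up to absolute constants, apart from a factor $\sqrt{\log(nT)}$ on the term $\sqrt{mnT}$. The upper bounds use no communication. The lower bounds hold even for centrally controlled explorers.

2. One free rider suffices to give the protocol of [1] linear regret. We restore $O(\log T)$ social regret for every $G\le m$ on all markets with distinct valuations, without knowledge of the gaps. In a balanced market, any half of the traders may therefore stop exploring.

3. We extend the classification into the three rates to every bipartite trading network.

## 2 System Model

Each of the $M\ge1$ sellers brings one unit to every round, and each of the $N\ge1$ buyers demands one unit. Trader $a$ has an unknown valuation $v_a\in[0,1]$. The horizon $T$ is known.

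### 2.1 Interaction Protocol

In round $t$ every trader submits a real bid $x_a(t)$. On her $s$-th trade, trader $a$ observes a sample $Y_{a,s}$ with mean $v_a$ and 1-sub-Gaussian noise. All samples are independent, and those of one trader are identically distributed. A *market* specifies the valuations and the noise laws.

Let $\hat v_a(s)$ be the mean of the first $s$ samples, with $\hat v_a(0)=1/2$. Let $k_a(t)$ count the trades of $a$ before round $t$. For any count $s$, write $\bar s=\max(s,1)$.

A set $F$ of $G$ traders free ride. Following [2], we assume only that they are *$\eta$-confident*, for a known $\eta\ge0$:
$$|x_a(t)-\hat v_a(k_a(t))|\le\sqrt{\eta/\bar k_a(t)}\qquad(a\in F).$$
Free riders with $\eta=0$ are *greedy*. Taking $\eta$ of order $\log T$ covers traders who bid a confidence bound in the wrong direction. As in [1], the explorers follow an agreed protocol using their own observations.

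### 2.2 Average price mechanism

The auctioneer finds the largest $K$ for which the $K$-th highest buyer bid is at least the $K$-th lowest seller bid. The $K$ highest buyers and $K$ lowest sellers trade at the average of these two bids. If there is no such $K$, nobody trades.

The *holders* $A_t$ are the buyers who trade and the sellers who do not. They form a set of $M$ highest bidders among all $n$ traders (see [11]). Our social regret bounds use only this property and allow any tie-breaking rule.

### 2.3 Regret definition

Fix a set $A^*$ of $M$ traders with the highest valuations, and write $v(A)=\sum_{a\in A}v_a$. The *loss* in round $t$ is $\ell_t=v(A^*)-v(A_t)\in[0,m]$. The social regret is
$$R(T)=\mathbb E\sum_{t\le T}\ell_t .$$
A trader is *misallocated* if she lies in exactly one of $A_t$ and $A^*$.

Let $\Delta\ge0$ be the difference between the $M$-th and $(M+1)$-th highest valuations. When $G\ge2$, let $\delta\ge0$ be the smallest difference between the valuations of two free riders.

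## 3 Decentralized Bidding with a Common Tide

Set $L=\eta+2\log(2n^2T^2)$. Every explorer bids
$$x_a(t)=\hat v_a(k_a(t))\pm\sqrt{L/\bar k_a(t)}+z(t),\tag{2}$$
with the plus sign for buyers and the minus sign for sellers. The first two terms are the confidence bid of [1]. The *tide* $z(t)$ is the same for all explorers, on both sides. We use two tides:

- **Fading tide:** $z(t)=(-1)^th(t)$, where $h(t)=64\sqrt{nL/t}$.
- **Full tide:** $z(t)=(-1)^tH$, where $H=5\sqrt L$.

**Key Insights:** A common shift preserves the ranking among explorers. Its effect on the allocation is that of shifting the free riders in the opposite direction, so it supplies the bonus that they omit. A high tide draws free-riding sellers into trade, and a low tide draws in free-riding buyers. In contrast with [1], an explorer must sometimes bid against her own participation.

No bids of the explorers can change the ranking *among* free riders. To reach the less promising of two, the explorers must move the price past both, and this can cost a constant even when the two are nearly tied. This explains the rate $T^{2/3}$. Finally, only $N$ traders end a round without a good, so a seller who bids above $N$ other free riders is out of reach.

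**Stopped tide:** For $2\le G\le m$, the following protocol decides when the full tide has lasted long enough. The explorers know $G$ and share a numbering of themselves. Let $J$ be the least positive integer with $8^J\ge T$, and put $\varepsilon_j=2^{-j}$ and $s_j=4^j\lceil4L+n^2\rceil$. Phase $j=1,\dots,J$ lasts $3s_j$ rounds and has three steps.

1. Run the full tide for $2s_j$ rounds.
2. Each explorer in turn, for each $i=1,\dots,G$, probes for $j$ rounds. During her probe, $M-i$ designated other explorers bid $H$ and the remaining ones bid $-H$. Starting from $[0,1]$, she bids the midpoint of her interval. She keeps the lower half if she is a holder and the upper half otherwise. Her final midpoint is $\hat f_i$.
3. Fill the rest of the phase with the full tide.

Step 2 is feasible because $0\le M-i\le n-G-1$, and it takes at most $n^2j\le s_j$ rounds.

An explorer is *satisfied* in phase $j$ if $\hat f_i-\hat f_{i+1}>8\varepsilon_j$ for all $i<G$. If this first happens in phase $j$, she switches permanently to the fading tide after phase $\min(j+2,J)$. If it never happens, she switches after phase $J$. The fading tide always uses the global clock $t$.

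## 4 Regret Upper Bound

Constants are absolute unless stated otherwise. Put
$$\Lambda=\min\{\sqrt{mnTL},\ nL/\Delta\}.$$

**Theorem 1.** If $G\le1$, the fading tide has $R(T)=O(\Lambda)$.

**Theorem 2.** Run the full tide for $2\tau$ rounds, where $\tau=\lceil(1+\eta)^{1/3}T^{2/3}\rceil$, and then set $z=0$. For every $F$,
$$R(T)=O\big(\Lambda+(1+\eta)^{1/3}\,G\,T^{2/3}+(G-m)^+T\big).$$

**Theorem 3.** If $2\le G\le m$, the stopped tide has
$$R(T)=O\big(G\Lambda+m(L+n^2)\min\{\delta^{-2},T^{2/3}\}\big).$$

The table includes the lower bounds of Section 5. It is stated for greedy free riders and large $T$.

| Free riders | Minimax social regret | Fixed market with distinct valuations |
|---|---|---|
| $G\le1$ | $\widetilde\Theta(\sqrt{mnT})$ | $O(\log T)$ |
| $2\le G\le m$ | $\Theta(GT^{2/3})$ | $O(\log T)$ |
| $G>m$ | $\Theta(\min(G-m,m)\,T)$ | linear on some markets |

**What the explorers must know:** The protocol of Theorem 2 does not depend on $F$, and it attains (1) for every $G\ne1$. No protocol uses the observed prices.

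**Individual regret:** As in [1], a trader's individual regret is her expected shortfall in total utility relative to $T$ rounds of the Average mechanism with true valuations as bids. The tides preserve the order that [1] obtains for participants.

**Corollary 4.** Fix a market with distinct valuations, and let $\eta=O(\log T)$. In the settings of Theorems 1 and 3, every trader has individual regret $O(\sqrt{T\log T})$, with a constant depending on the market.

### 4.1 Proof Outline of Regret Upper Bounds

Full proofs are in Appendix A.

**Regret decomposition:** We subtract the tide from all bids and pair each wrong holder with a wrong non-holder. The loss of a pair is charged to a member whose bid is sufficiently inaccurate. An explorer can be charged only when she trades, so her charges are summable (Lemma 8).

**Reach of the full tide:** A high tide misses at most $(G-N)^+$ free-riding sellers, and a low tide misses at most $(G-M)^+$ free-riding buyers (Lemma 9).

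**Keeping up with the fading tide:** The fading tide shrinks with time, whereas a free rider's error shrinks with her number of trades. If she ought to trade and misses a favorable round, she has been displaced by an explorer with few samples. Such rounds are rare, and an induction shows that her number of trades stays proportional to time (Lemma 10).

**Stopping:** The same induction works for several free riders once their bids are correctly ordered. The probes certify this order. The two extra phases let every explorer obtain a certificate before anyone leaves.

## 5 Lower Bounds

Free riders are greedy in this section. Proofs are in Appendix B.

### 5.1 Linear regret without a tide

**Proposition 5.** Let $M\ge2$ and let $F$ consist of one seller. Suppose that the explorers bid $\hat v_a\pm\sqrt{\alpha_a\log t/\bar k_a(t)}$ as in [1], with any constants $\alpha_a>0$. Then some fixed market has $R(T)\ge cT$ for all $T\ge2$, where $c>0$ does not depend on $T$.

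### 5.2 Lower bounds for all protocols

A *controller* chooses all explorers' bids after seeing every past bid and sample, including those of the free riders.

**Theorem 6.** There is an absolute $c>0$ such that the following hold for every $F$ and every controller.

(a) Some market has $R(T)\ge c\min\{mT,\sqrt{mnT}\}$.

(b) If $\min(G,m)\ge2$, some market has $R(T)\ge c\min(G,m)\,T^{2/3}$.

(c) If $G>m$, some market has $R(T)\ge c\min(G-m,m)(T-1)$. This market has distinct valuations and depends on neither $T$ nor the controller.

(d) Let $G=2\le m$ and $\delta\in(0,1/2]$. There are two markets with gap $\delta$ such that, for large $T$, regret at most $\sqrt T$ on both forces regret at least $c\,\delta^{-2}\log T$ on one.

Parts (a)–(c) and Theorems 1 and 2 give (1). For $G>m$, use $GT^{2/3}\le mT^{2/3}+(G-m)T$, and note that (c) suffices when $m=1$. Part (c) applies even to explorers who know all valuations. Part (d) shows that the term $\delta^{-2}\log T$ in Theorem 3 is necessary.

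## 6 Trading Networks

Suppose that trade is allowed only along the edges of a bipartite graph $\Gamma$ without isolated vertices. The auctioneer selects a matching that maximizes the reported gains from trade. Holders are defined as before, and $A^*$ is a feasible holder set of largest value. Call $F$ *covered* if some matching in $\Gamma$ pairs every free rider with an explorer.

**Theorem 7.** Fix $\Gamma$ and a set $F$ of greedy free riders. As $T\to\infty$, the minimax social regret is

(a) $\widetilde\Theta(\sqrt T)$ if no connected component contains two free riders;

(b) $\Theta(T^{2/3})$ if some component contains two free riders and $F$ is covered;

(c) $\Theta(T)$ if $F$ is not covered.

The protocols of Theorems 1 and 2 attain (a) and (b), respectively. The lower bounds hold for every controller, even when all traders have standard Gaussian noise.

The proof is in Appendix C. On the complete bipartite graph, $F$ is covered exactly when $G\le m$. Hence the three rates also hold with the identically distributed noise of [1], although Theorem 6 uses some noiseless traders to obtain the dependence on market size.

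## 7 Related Work

**Learning in double auctions:** The closest work is [1], which supplies the model and the confidence bids. Its regret bounds concern $G=0$, and its discussion of deviations concerns traders who already know their valuations. Kandasamy et al. [8] obtain a $T^{2/3}$ rate for learning the VCG mechanism. That rate comes from estimating payments, whereas ours concerns welfare alone.

**Greedy learners:** Banihashem et al. [2] introduce $\eta$-confident behavior and prove that it can cause linear regret; see also [3, 4]. Proposition 5 is a market version of this failure. In their model observations are public, and a small fraction of optimists repairs learning. With private valuations, we find that $\max(N,M)$ explorers are needed.

**Free riding and incentivized exploration:** In [5, 6] a free rider benefits by observing other agents. In [7] a principal pays myopic agents to explore. The tide acts like such a payment, but it must pass through a single market price.

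**Bandit techniques:** Our pairing argument follows the analysis of matroid bandits by Kveton et al. [9]. The same three rates occur for feedback graphs [10], where $T^{2/3}$ also arises when information requires a costly action. Here the available actions depend on the free riders' random estimates.

## 8 Conclusion and Future Work

A double auction absorbs one free rider with no change in the regret rate. It absorbs up to $\min(N,M)$ at a worst-case cost of order $T^{2/3}$, and it cannot absorb more. Our protocols use the horizon, and a factor $\sqrt{\log(nT)}$ remains in one term of (1). As in [1], the explorers are assumed to follow the protocol. Whether a tide can be sustained in equilibrium is open.

## A Proofs from Section 4

We regard all samples as drawn in advance. Let $\mathcal E$ be the event that $|\hat v_a(s)-v_a|\le\sqrt{L/\bar s}$ for all $a$ and all $0\le s\le T$. Its complement has probability at most $2nTe^{-L/2}\le1/(nT)$, and so contributes at most $1\le\Lambda$ to the regret. We work on $\mathcal E$.

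Put $w_a(t)=2\sqrt{L/\bar k_a(t)}$. In a round in which all explorers follow (2) with the same tide, define for every trader
$$e_a(t)=x_a(t)-z(t)-v_a.$$
Then $e_a\in[0,w_a]$ for an exploring buyer, and $e_a\in[-w_a,0]$ for an exploring seller. A free rider satisfies $|x_a-v_a|\le w_a$ in every round.

Let $\varphi(y)=y\,\mathbf 1\{y\ge\Delta\}$, which is nondecreasing. For each fixed $c\ge1$,
$$\sum_{t\le T}\ \sum_{a\text{ trades at }t}\varphi(c\,w_a(t))=O(\Lambda),\qquad\sum_{t\le T}\varphi(c\,h(t))=O(\Lambda).\tag{3}$$
To see this, note that at most $2X$ integers $s\ge0$ satisfy $\bar s\le X$, and that the sum of $\bar s^{-1/2}$ over them is at most $2\sqrt X$. A trader with $K_a$ trades therefore contributes at most $\min\{4c\sqrt{LK_a},\,8c^2L/\Delta\}$ to the first sum. Now use $\sum_aK_a\le2mT$ and Cauchy–Schwarz. The second sum is bounded in the same way, since its terms vanish for $t>(64c)^2nL/\Delta^2$.

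### A.1 Three lemmas

**Lemma 8.** In a round in which all explorers follow (2) with the same tide,
$$\ell_t\le\sum_{a\notin F,\ a\text{ trades}}\varphi(2w_a(t))\ +\sum_{a\in F\text{ misallocated}}\min\{1,\varphi(2|e_a(t)|)\}.$$

*Proof.* Pair $A_t\setminus A^*$ bijectively with $A^*\setminus A_t$. A pair $(a,b)$ contributes $d=v_b-v_a\in[\Delta,1]$. Since $x_a\ge x_b$, we have $d\le e_a-e_b$.

If $d>0$, charge it to $a$ when $e_a\ge d/2$. Otherwise charge it to $b$, for whom $e_b\le-d/2$. The charge is at most $\min\{1,\varphi(2|e|)\}$, where $e$ is the error of the charged trader.

If $a$ is a charged explorer, then $e_a>0$, so she is a buyer and a holder. If $b$ is a charged explorer, then $e_b<0$, so she is a seller and a non-holder. In either case the charged explorer trades. ∎

**Lemma 9.** If $z(t)=H$, all but at most $(G-N)^+$ free-riding sellers trade. If $z(t)=-H$, all but at most $(G-M)^+$ free-riding buyers trade.

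*Proof.* Before the tide is added, all bids lie in $[-2\sqrt L,1+2\sqrt L]$, an interval shorter than $H$. When $z=H$, every explorer therefore outbids every free rider. Exactly $(M-(n-G))^+=(G-N)^+$ free riders are then holders. When $z=-H$ the order is reversed, and exactly $(G-M)^+$ free riders are non-holders. ∎

**Lemma 10.** Suppose that all explorers use the fading tide after round $t_0\ge0$, and that

(i) every free rider trades at least $t_0/64$ times in the first $t_0$ rounds;

(ii) $x_a(t)>x_b(t)$ for all $t>t_0$, $a\in F\cap A^*$ and $b\in F\setminus A^*$.

Then $\sum_{t_0<t\le T}\ell_t=O((G+1)\Lambda)$.

*Proof.* Let $g$ be a free rider who trades under the allocation $A^*$. We prove by strong induction that
$$w_g(t)\le h(t)/2\qquad(t_0<t\le T).\tag{4}$$
Suppose that $g$ is a buyer, so that $g\in A^*$. The case of a seller is symmetric, with even rounds in place of odd rounds.

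Consider an odd round $r\in(t_0,t)$ in which $g$ does not trade. Since $z(r)=-h(r)$, the induction hypothesis gives $e_g(r)\ge h(r)/2\ge h(t)/2$. Choose $a\in A_r\setminus A^*$. Then $x_a(r)\ge x_g(r)$ and $v_a\le v_g$, so $e_a(r)\ge h(t)/2$.

By (ii), $a$ is an explorer. Her error is positive, so she is a buyer and trades in round $r$. Also $w_a(r)\ge h(t)/2$, which means $\bar k_a(r)\le t/(256n)$. Each trader trades at most $t/(128n)$ times with such a count. Hence there are at most $t/128$ such rounds $r$.

The interval $(t_0,t)$ contains at least $(t-t_0)/2-1$ rounds of each parity. By (i),
$$k_g(t)+1\ \ge\ \frac{t_0}{64}+\frac{t-t_0}2-\frac t{128}\ \ge\ \frac t{128}.$$
Thus $\bar k_g(t)\ge t/256$ and $w_g(t)\le32\sqrt{L/t}\le h(t)/2$. This proves (4), including the case $t=t_0+1$.

A misallocated free rider $a$ either trades in the current round or trades under $A^*$. In the second case she satisfies (4). Since $|e_a|\le w_a+h$, in both cases
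$$\varphi(2|e_a(t)|)\le\varphi(4h(t))+\mathbf 1\{a\text{ trades at }t\}\,\varphi(4w_a(t)).$$
Lemma 8 and (3) complete the proof. ∎

### A.2 Proof of Theorem 1

Apply Lemma 10 with $t_0=0$. Both conditions are vacuous when $G\le1$. ∎

### A.3 Proof of Theorem 2

By (3), the explorers' terms in Lemma 8 sum to $O(\Lambda)$. The free riders' terms in the first $2\tau$ rounds sum to at most $2G\tau$. This finishes the proof if $2\tau\ge T$.

Otherwise, call a free rider *starved* if she trades fewer than $\tau/2$ times in those rounds. A starved seller misses more than half of the $\tau$ high tides. By Lemma 9 there are at most $2(G-N)^+$ starved sellers, and likewise at most $2(G-M)^+$ starved buyers. Together they contribute at most $4(G-m)^+T$.

After round $2\tau$, every other free rider satisfies
$$|e_a(t)|\le\sqrt{2\eta/\tau}+\sup_{s\ge\tau/2}|\hat v_a(s)-v_a|.$$
Sample means form a backward martingale, and the noise has variance at most one. By Doob's $L^2$ inequality, the supremum has expectation at most $2\sqrt{2/\tau}$. These traders therefore contribute $O(GT\sqrt{(1+\eta)/\tau})$ in expectation. Substituting $\tau$ gives the bound. ∎

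### A.4 Proof of Theorem 3

Let $f_1\ge\dots\ge f_G$ be the free riders' valuations. Consider a phase $j$ in which all explorers take part. By Lemma 9, step 1 gives every free rider at least $s_j$ trades. From then on, her bid is within $2\sqrt{L/s_j}\le\varepsilon_j$ of her valuation. The $i$-th highest free-rider bid therefore stays within $\varepsilon_j$ of $f_i$.

During a probe, the prober and the free riders compete for $i$ goods. She is a holder if her bid exceeds the $i$-th highest free-rider bid, and a non-holder if it is lower. Hence $f_i$ stays within $\varepsilon_j$ of her interval, and $|\hat f_i-f_i|\le2\varepsilon_j$. It follows that:

- if some explorer is satisfied in this phase, then $\delta>4\varepsilon_j$;
- if $\delta>12\varepsilon_j$, then all explorers are satisfied.

Let $j^*$ be the first phase in which someone is satisfied, if there is one. Everyone takes part through phase $\min(j^*+2,J)$. If $j^*+2\le J$, then $\delta>4\varepsilon_{j^*}=16\varepsilon_{j^*+2}$, so everyone is satisfied by phase $j^*+2$. In any case, everyone has switched by the end of phase $j_0=\min(j^*+4,J)$. Put $j_0=J$ if nobody is ever satisfied.

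The second implication gives $4^{j_0}=O(\min\{\delta^{-2},T^{2/3}\})$. Phase $j_0$ ends at a round $t_0\le4s_{j_0}$. The loss up to then is at most
$$mt_0=O\big(m(L+n^2)\min\{\delta^{-2},T^{2/3}\}\big).\tag{5}$$
If the horizon ends earlier, the index of the current phase obeys the same bound, and (5) bounds the whole loss. Otherwise there are two cases.

*Case 1: $j^*\le J-2$.* Every free rider has at least $s_{j^*+2}\ge t_0/64$ trades. Her later bids are within $\varepsilon_{j^*+2}<\delta/2$ of her valuation. Both conditions of Lemma 10 hold, so the remaining loss is $O(G\Lambda)$.

*Case 2: nobody is satisfied by phase $J-2$.* Then $j_0=J$ and everyone completes phase $J$. Afterwards $|e_a(t)|\le\varepsilon_J+h(t)$ for $a\in F$. By Lemma 8, the remaining loss is $O(\Lambda+GT\varepsilon_J+G\sqrt{nLT})$. Since $T\le8^J$, the last two terms are $O(m(L+n^2)4^J)$, which is within the bound in (5). ∎

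### A.5 Proof of Corollary 4

Constants here depend on the market. On $\mathcal E$, all bids and prices are $O(\sqrt L)$, and the proofs above bound both $t_0$ and the total loss by $O(L)$. Since $\Delta>0$, only $O(L)$ rounds have $t\le t_0$ or $A_t\ne A^*$. These cost any trader $O(L^{3/2})$.

In every other round the correct traders trade. The price, if there is trade, differs from its benchmark by at most $h(t)+\sum_{a\text{ trades}}w_a(t)$. These errors sum to $O(\sqrt{TL})$.

Finally, the sub-Gaussian maximal inequality shows that the largest absolute bid over all rounds has second moment $O(L)$. By Cauchy–Schwarz, $\mathcal E^c$ contributes $O(T\sqrt{L\,\mathbb P(\mathcal E^c)})=O(\sqrt{TL})$. ∎

## B Proofs of the Lower Bounds

### B.1 Proof of Proposition 5

Give the free rider valuation $0$ and standard Gaussian noise. All other traders are noiseless with valuation $1/2$. Every buyer bids at least $1/2$ and some seller bids at most $1/2$, so a highest-bidding buyer trades in every round.

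Let $y(t)$ be the minimum of $\bar k_a(t)/\alpha_a$ over the buyers. It is nondecreasing, and the highest buyer bid is $1/2+\sqrt{\log t/y(t)}$. In each round $2\le r<t$, a buyer with $\bar k_a(r)\le\alpha_{\max}y(t)$ trades. Hence $t-2\le2N\alpha_{\max}y(t)$, and all explorers' bids stay below a constant $b$.

With positive probability the free rider's first sample exceeds $b$. She then trades at most once, and every round in which she does not trade has loss $1/2$. ∎

### B.2 Two tools

Reflecting bids and samples about $1/2$ exchanges buyers with sellers. In proving Theorem 6 we may therefore assume $N=m\le M$.

A trader is *on the wrong side* if she is a holder with $v_a<1/2$ or a non-holder with $v_a>1/2$. Let $\mu(A)$ be the sum of $|v_a-1/2|$ over such traders when the holders are $A$. The sum $v(A)+\mu(A)$ is the same for all sets of size $M$, so
$$\ell_t=\mu(A_t)-\mu(A^*).\tag{6}$$

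The *profitable side* of $1/2$ is above it for a buyer and below it for a seller. A *target* is a trader with standard Gaussian noise and valuation $1/2\pm\varepsilon$. She is *good* if her valuation is on the profitable side, and *bad* otherwise. If she trades $K$ times, she contributes $\varepsilon(T-K)$ to $\sum_t\mu(A_t)$ when good, and $\varepsilon K$ when bad.

**Lemma 11.** Let two markets differ only in that one target is good under $\mathbb P_+$ and bad under $\mathbb P_-$. Then
$$\mathbb E_-K+\mathbb E_+(T-K)\ge\tfrac T2\exp(-2\varepsilon^2\,\mathbb E_-K).$$

*Proof.* By the divergence decomposition [13, Lemma 15.1], the laws of the observed history satisfy $\mathrm{KL}(\mathbb P_-,\mathbb P_+)=2\varepsilon^2\mathbb E_-K$. The Bretagnolle–Huber inequality [13, Theorem 14.2] states that $\mathbb P_-(S)+\mathbb P_+(S^c)\ge\frac12e^{-\mathrm{KL}}$ for every event $S$. Apply it to the event that the target trades in round $t$, and sum over $t$. ∎

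### B.3 Proof of Theorem 6

**Part (a).** All buyers have valuation $1/2$. Every seller is a target, independently good with probability $\pi=m/(100M)$. Let $\varepsilon=\min\{1/2,(\pi T)^{-1/2}\}$.

Fix a seller and condition on the types of the others. If $\mathbb E_-K\ge\pi T/8$, then $(1-\pi)\mathbb E_-K\ge\pi T/9$. Otherwise $2\varepsilon^2\mathbb E_-K\le1/4$, and Lemma 11 gives $\mathbb E_+(T-K)\ge T/4$. In both cases her average contribution to $\sum_t\mu(A_t)$ is at least $\varepsilon\pi T/9$.

If $X$ sellers are good, then $\mu(A^*)=\varepsilon(X-N)^+$. Moreover,
$$\mathbb E(X-N)^+\le\mathbb E[X(X-1)]/N\le(\pi M)^2/N=m/10^4.$$
By (6), the average regret is at least $\varepsilon mT(1/900-1/10^4)$. Since $M\ge n/2$, this proves (a).

**Part (b).** Let $q=\lfloor\min(G,m)/2\rfloor$. Choose $q$ free riders as targets, each independently good with probability $1/2$. Choose $q$ others as *anchors*. These are noiseless with valuation $1/2$, so they always bid $1/2$. Of the remaining traders, $M-q$ have valuation $1$ and $N-q$ have valuation $0$. Between $M-q$ and $M$ valuations exceed $1/2$, and anchors can hold the remaining goods. Thus $\mu(A^*)=0$.

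Call a target's trade *forced* if her bid is strictly on the unprofitable side of $1/2$. Suppose that $f\ge1$ target sellers make forced trades in some round. They are non-holders with bids above $1/2$. Hence all anchors are non-holders, and no target buyer makes a forced trade. There are only $N$ non-holders, so at least $f$ traders of valuation $0$ are holders. They add $f/2$ to $\mu(A_t)$. The case of buyers is symmetric.

Consequently, a target with $\Phi$ forced trades accounts for a loss of $\Phi/2$ in addition to her own contribution to $\sum_t\mu(A_t)$.

Fix a target and condition on the types of the others. An unforced trade at count $s$ requires $\hat v(s)$ to be weakly on the profitable side. If she is bad, this has probability at most $e^{-s\varepsilon^2/2}$. Each count is used for at most one trade, so
$$\mathbb E_-K\le\mathbb E_-\Phi+\sum_{s\ge0}e^{-s\varepsilon^2/2}\le\mathbb E_-\Phi+3\varepsilon^{-2}.\tag{7}$$
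If $\mathbb E_-\Phi\ge\varepsilon^{-2}$, she accounts for average regret at least $\varepsilon^{-2}/4$. Otherwise $\mathbb E_-K\le4\varepsilon^{-2}$, and by Lemma 11 she accounts for at least $e^{-8}\varepsilon T/4$. Take $\varepsilon=T^{-1/3}/4$ and sum over the $q$ targets.

**Part (c).** Let $q=\min(G-N,N)$. At most $N$ free riders are buyers, so we can select $q$ free-riding sellers. Give them standard Gaussian noise and valuations in $[0,0.1]$.

At least $N$ free riders remain. Make $N$ of them noiseless anchors, with $N-q$ valuations in $[0,0.1]$ and $q$ valuations in $[0.4,0.5]$. All other valuations lie in $[0.9,1]$. Choose all valuations distinct.

Anchors never bid above $1/2$. Each selected seller has a first sample above $1/2$ with probability greater than $0.3$. After observing such a sample she outbids $N$ anchors and remains a holder forever, whatever the explorers bid. She thus trades at most once.

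The non-holders under $A^*$ are exactly the $N$ traders with valuations at most $0.1$. Each selected seller who is a holder therefore adds at least $0.3$ to the loss. Hence $R(T)\ge0.09\,q(T-1)$.

**Part (d).** Use the two markets of (b), with $q=1$ and $\varepsilon=\delta$. If both regrets are at most $\sqrt T$, Lemma 11 gives
$$\mathbb E_-K\ge\frac{\log(\delta\sqrt T/4)}{2\delta^2}.$$
By (7), the regret in the bad market is at least $(\mathbb E_-K-3\delta^{-2})/2$, which proves the claim. ∎

## C Proof of Theorem 7

Each good goes to its seller or to an adjacent buyer, and nobody receives two. The feasible holder sets are therefore the bases of a transversal matroid of rank $M$, and $A_t$ is a basis of largest total bid. We use two exchange properties of bases $A,A'$ [12].

- **(E1)** There is a bijection $\psi:A\setminus A'\to A'\setminus A$ such that $A-a+\psi(a)$ is a basis for each $a\in A\setminus A'$.
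- **(E2)** For each $a\in A\setminus A'$ there is $b\in A'\setminus A$ such that both $A-a+b$ and $A'-b+a$ are bases.

### C.1 Upper bounds

Replace $\Delta$ by $0$ in $\varphi$ and $\Lambda$. Property (E1), applied to $A_t$ and $A^*$, gives $x_a\ge x_{\psi(a)}$. Lemma 8 holds with this pairing, since pairs with a nonpositive contribution need no charge.

For (a), follow the proof of Lemma 10 with $t_0=0$, choosing the trader $a$ who displaces $g$ by (E2). When $g$ is a buyer, the optimality of $A_r$ and of $A^*$ gives $x_a\ge x_g$ and $v_a\le v_g$. For a seller both inequalities are reversed. Each component has a fixed number of goods, so $a$ lies in the component of $g$ and is an explorer. This replaces condition (ii), and the rest of the proof is unchanged.

For (b), take a matching that pairs the free riders with explorers. Its edges at free-riding sellers give a basis disjoint from $F$. Its edges at free-riding buyers give a basis containing $F$. At high tide all explorers outbid all free riders, so (E1) with the first basis shows that $A_t\cap F=\emptyset$. At low tide, (E1) with the second basis shows that $F\subseteq A_t$. Nobody is starved, and the proof of Theorem 2 gives $O(T^{2/3})$.

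The upper bound in (c) is trivial.

### C.2 Lower bounds

All noise is now standard Gaussian. Identity (6) and Lemma 11 remain valid.

**Part (a).** Choose an edge. Its seller has valuation $1/2$, and its buyer is a target with $\varepsilon=1/(2\sqrt T)$. Other buyers have valuation $0$ and other sellers have valuation $1$. Then $\mu(A^*)=0$, and Lemma 11 gives $\Omega(\sqrt T)$.

**Part (b).** Take a simple path joining two free riders $a$ and $b$, and split its edges alternately into two matchings. Their holder sets differ exactly at $a$ and $b$, so they have the form $D+a$ and $D+b$. Give valuation $1$ to the members of $D$, valuation $1/2$ to $a$ and $b$, and valuation $0$ to everyone else. Write $\mathbb P_0$ for the law under this market.

Call a round *costly* if its holders are neither $D+a$ nor $D+b$. Such a round has loss at least $1/2$. In any other round, the holder among $a,b$ bids at least as much as the other.

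Put $s=\lceil T^{2/3}\rceil$ and $\lambda=4/\sqrt s$. Let $W_a$ be the event that $a$ does not make her $(s+1)$-th trade in a round that $b$ enters with fewer than $s$ trades. Define $W_b$ symmetrically. One of these events always occurs, so we may assume $\mathbb P_0(W_a)\ge1/2$. Let
$$W=W_a\cap\{|\hat v_a(s)-\tfrac12|\le\lambda\}\cap\{|\hat v_b(u)-\tfrac12|\le\lambda\text{ for all }u\ge s\}.$$
By Doob's maximal inequality, each of the last two events fails with probability at most $1/16$. Hence $\mathbb P_0(W)\ge3/8$. The event $W$ does not depend on the samples $Y_{a,r}$ with $r>s$.

Let $V$ be the event that, for every $u\in[2s,3s]$, the sum $\sum_{r=s+1}^u(Y_{a,r}-\frac12)$ exceeds $16\sqrt s$ in the direction unprofitable for $a$. It is independent of $W$. Kolmogorov's inequality gives $\mathbb P_0(V)\ge\frac34\mathbb P(Z>18)$, where $Z$ is standard Gaussian.

On $W\cap V$, whenever the count of $a$ lies in $[2s,3s]$, her bid is more than $(16\sqrt s-4\sqrt s)/(3s)=\lambda$ from $1/2$ on the unprofitable side. At those times $b$ has at least $s$ trades and bids within $\lambda$ of $1/2$. So $a$ trades at these counts only in costly rounds. Therefore, with probability at least an absolute constant $c_0>0$, either $s$ rounds are costly or $a$ trades fewer than $3s$ times.

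If the first alternative has probability at least $c_0/2$, the regret is at least $c_0s/4$. Otherwise the event $S$ that $a$ trades fewer than $3s$ times has $\mathbb P_0(S)\ge c_0/2$. Make $a$ a good target with $\varepsilon=1/(2\sqrt s)$, and write $\mathbb P_+$ for the new law. The event $S$ depends on her samples only through the first $3s$. Cauchy–Schwarz applied to their likelihood ratio gives
$$\mathbb P_0(S)^2\le e^{3s\varepsilon^2}\,\mathbb P_+(S)\le e\,\mathbb P_+(S).$$
In the new market $\mu(A^*)=0$, so its regret is at least $\mathbb P_+(S)\,\varepsilon(T-3s)=\Omega(T^{2/3})$.

**Part (c).** Since $F$ is not covered, by symmetry we may assume that the free-riding sellers cannot be matched to distinct exploring buyers. Then every basis meets $F$. Let $C\subseteq F$ be minimal with this property. The set of all sellers is a basis, so $C$ contains a seller $g$. By minimality, some basis $A'$ satisfies $A'\cap C=\{g\}$.

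Whenever $g$ outbids the rest of $C$, she is a holder. Otherwise (E2) gives $a\in A_t\setminus A'$ such that $A'-g+a$ and $A_t-a+g$ are bases. The first meets $C$, so $a\in C$. The second then has a larger total bid than $A_t$, a contradiction.

Give $g$ valuation $0$ and everyone else valuation $1/2$. Since $g$ is not isolated, some basis avoids her. By (E2), every basis containing her then has loss at least $1/2$.

Sample means are almost surely bounded. Hence there is a constant $y$ such that, with probability at least $1/2$, all sample means of the other members of $C$ stay below $y$. Independently, the first sample of $g$ exceeds $y$ with positive probability. When both events occur she trades at most once, so $R(T)=\Omega(T)$. ∎
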